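# Searching for Intermittent and Adaptive Anomalies in Hierarchical Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $M$ processes is anomalous and must be located from aggregated observations on a binary tree. Gafni, Cohen, and Zhao obtained an order-optimal Bayes risk when the anomaly is i.i.d. and at Kolmogorov-Smirnov (KS) distance at least $\Delta$ from a known normal law at every level. We allow the anomaly to fall silent, reverse its deviation, and react to all past probes. We assume only that its deviation on fixed unknown half-lines, minimized over the levels, is at least $\Delta$ on time average. With sampling cost $c$, a stack-based search has risk at most $c[A\log_2M+B(\ln\frac1c+\frac12\ln\ln\frac1c)+O(1)]$, where $A$ and $B$ are explicit. For continuous normal laws, a uniform prior, large $M$, and small $c\log_2 M$, we prove a minimax lower bound that differs only in $A$ and the $O(1)$ term, and that holds already for i.i.d. anomalies. A variant keeps the optimal order in $M$ and $c$ when $\Delta$ is unknown and the normal laws are unknown and drift deterministically.**

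***Index Terms*—Anomaly detection, hierarchical search, adaptive adversary, sequential Kolmogorov-Smirnov test.**

## I. Introduction

Aggregating data streams along a tree lets a monitor locate one anomalous stream among $M$ with $O(\log M)$ samples. The TASKS algorithm of Gafni, Cohen, and Zhao [1] does so without a model of the anomaly, provided that the anomalous observations are i.i.d. and separated from the normal ones in KS distance. Faults and attacks, however, often come in bursts, and an attacker may watch the monitor and choose when to act. We show that separation on time average suffices, even against such an attacker, as long as the anomaly is visible at all levels at the same times. Our strategy, Stack-based Anomaly Search using KS statistics (SASKS), also sharpens the bound of [1] in its original setting. It removes the $\ln\log_2M$ term and attains the minimax first- and second-order terms in the detection accuracy.

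Search with independent noisy answers is classically solved by a backtracking random walk [2] or by posterior matching [3]. The latter needs a known noise model. The former needs each step to point toward the target with probability above $1/2$, which fails while the anomaly is silent. SASKS never retreats and never discards a branch, an idea borrowed from stack decoding [4], [5]. Its local tests are open-ended KS tests in the tradition of [6], [7]. The main new step is the analysis, which bounds the total deviation that an arbitrary anomaly can emit before it is caught.

The problem belongs to active hypothesis testing [8]. Without hierarchical observations, nonparametric hypotheses were treated recently in [9], and adaptive opponents in [10], [11]. The closest results to [1] are the tree searches for known distributions [12], mean deviations [13], and finite parametric families [14]. All assume i.i.d. observations at each node. Like them, we end with a separate test of a leaf. The accuracy terms of [12], [14] are first-order optimal for each distribution in their models, whereas ours is optimal in the minimax sense over the KS class. Its second-order term has a classical analogue in one-parameter open-ended testing [15].

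## II. System Model and Problem Formulation

The processes are the leaves of a complete binary tree with levels $l=0,\dots,L$, where $L=\log_2M\ge1$ and the leaves form level $0$. The target leaf $m$ is drawn from a prior. The target and its ancestors are called *anomalous*, and all other nodes *normal*.

Let $\mathcal F_t$ contain $m$, all probes and observations up to time $t$, and any private state of the anomaly. At time $t$, the anomaly first selects $\mathcal F_{t-1}$-measurable distributions $G_{l,t}$ on $\mathbb R$. The searcher then selects a node, using its own past observations and fresh randomness. Given $\mathcal F_{t-1}$ and the choice of a node at level $l$, the observation $X_t$ has law $G_{l,t}$ if the node is anomalous and law $F_l$ otherwise. The laws $F_l$ are known, except in Theorem 3.

The model of [1] is the special case
$$G_{l,t}=G_l,\qquad \sup_x|G_l(x)-F_l(x)|\ge\Delta\quad\text{for all } l. \tag{1}$$

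A *half-line* may be open or closed and may point in either direction. Given half-lines $E_0,\dots,E_{L-1}$, define the *gap* at time $t$ by
$$d_t=\min_{0\le l<L}\big[G_{l,t}(E_l)-F_l(E_l)\big]\in[-1,1]. \tag{2}$$
Let a strategy $\Gamma$ take $\tau$ samples and declare the leaf $\delta$. An anomaly is *$(\Delta,b)$-persistent* against $\Gamma$ if there are half-lines for which
$$\mathbb E\Big[\sup_{0\le n\le\tau}\ \sum_{t=1}^n(\Delta-d_t)\Big]\le b. \tag{3}$$
The half-lines are fixed in time and may depend on $m$. Neither they nor the *deficit* $b$ are known to the searcher. Probabilities and expectations include the prior.

The supremum in (1) is attained on a half-line, so (1) implies (3) with $b=0$. For an intermittent example, let $G_{l,t}=(1-\alpha_t)F_l+\alpha_tG_l$, where each $G_l$ is at KS distance at least $\Delta_0$ from $F_l$ and $\alpha_t\in[0,1]$ is any function of the past. If $\sum_{t\le n}\alpha_t\ge\rho n-s$ for all $n\ge0$, this anomaly is $(\rho\Delta_0,s\Delta_0)$-persistent against every strategy.

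As in [1], the criterion is the Bayes risk
$$R(\Gamma)=P_e+c\,\mathbb E[\tau],\qquad P_e=\mathbb P(\delta\ne m). \tag{4}$$
Throughout, $0<\Delta<1$, $0<c\le1/e$, and $\lambda=\ln(1/c)$. The letter $K$ denotes positive constants that depend only on $\Delta$ and may change from line to line.

## III. The Stack-Based Anomaly Search Using KS Statistics (SASKS) Algorithm

**The parameters:** Let $\mathrm{kl}(v,u)$ be the KL divergence of Bernoulli($v$) from Bernoulli($u$). For $\theta>0$, the function
$$\psi_\theta(u)=\ln(1+u(e^\theta-1))-\theta u$$
is strongly concave on $[0,1]$, with maximizer $u_*=1/\theta-1/(e^\theta-1)$. Put $v_*=u_*e^\theta/(1+u_*(e^\theta-1))$. The difference $v_*-u_*$ is the derivative of the strictly convex function $\theta\mapsto\max_u\psi_\theta(u)$, and it increases continuously from $0$ to $1$.

Fix $\theta$ by $v_*-u_*=\Delta$, and put $\gamma=\psi_\theta(u_*)/\theta$. The variational formula for the divergence gives $\mathrm{kl}(u+\Delta,u)\ge\theta\Delta-\psi_\theta(u)$, with equality at $u_*$. Hence
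$$D\triangleq\min_u\mathrm{kl}(u+\Delta,u)=\mathrm{kl}(v_*,u_*)=\theta(\Delta-\gamma). \tag{5}$$
By Pinsker's inequality $D\ge2\Delta^2$, so $0<\gamma<\Delta$. As $\Delta\to0$, we have $u_*\to1/2$, $\theta\sim4\Delta$, and $\gamma\sim\Delta/2$. For $r\ge1$, set
$$q_r=4.5\cdot10^{-r},\quad h_r=8+3r,\quad H=\frac{3.36}{\gamma}+2.4,\quad w=\frac{\lambda+\frac12\ln\lambda}{\theta}. \tag{6}$$

For $n$ samples from a node at level $l$, we use the unnormalized KS statistic
$$S_n=\sup_{E\text{ half-line}}\ \sum_{i=1}^n\big(\mathbb 1_E(X_i)-F_l(E)\big),\qquad S_0=0. \tag{7}$$

**The search phase:** SASKS keeps a stack of entries, each with two slots. The $r$th entry from the top has *rank* $r$. Initially there is one entry, holding the two children of the root.

The search proceeds in rounds, and all statistics are reset at the start of each round. At each time a slot is drawn, each of the two slots of rank $r$ having probability $q_r$. Note that $\sum_r2q_r=1$. If the slot holds a node, that node is probed. If the slot is empty or does not exist, the root is probed and the sample is ignored.

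The round ends when a node raises an *alarm*. A node of rank $r$ does so when its $n$ samples from this round satisfy
$$S_n\ge\gamma n+\frac{h_r}{8\gamma}. \tag{8}$$
The node is then erased from its slot. Its entry stays in the stack, even if empty. If the node is internal, an entry holding its two children is pushed and a new round begins. If it is a leaf, it is verified.

**The verification phase:** Fresh samples are taken from this leaf alone until $S_n-\gamma n\notin(-H,w)$. If $S_n-\gamma n\ge w$, the leaf is declared to be the target. Otherwise the verification *fails*, an entry holding only this leaf is pushed, and a new round begins.

At the start of every round, the stack thus holds exactly one anomalous node. From one round to the next, the rank of every existing entry increases by one.

## IV. Performance Analysis

Define
$$A=\frac{H}{\Delta-\gamma},\qquad B=\frac1D,\qquad \underline A=\frac{2}{3C_\Delta}, \tag{9}$$
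where $C_\Delta=\max\{\mathrm{kl}(u_*,u_*+\Delta/2),\ \mathrm{kl}(v_*,u_*+\Delta/2)\}$.

***Theorem 1:*** For any known normal laws, any prior, and any anomaly that is $(\Delta,b)$-persistent against SASKS,
$$R(\Gamma_{\rm SASKS})\le c\Big[A\log_2M+B\Big(\ln\frac1c+\frac12\ln\ln\frac1c\Big)+\frac{b}{\Delta-\gamma}+K\Big]. \tag{10}$$

***Theorem 2:*** There is a constant $M_0(\Delta)$ with the following property. Let the $F_l$ be continuous, the prior uniform, $M\ge M_0(\Delta)$, and $c\underline A\log_2M\le1/2$. Then for every strategy $\Gamma$ there is an i.i.d. anomaly satisfying (1) for which
$$R(\Gamma)\ge c\Big[\underline A\log_2M+B\Big(\ln\frac1c+\frac12\ln\ln\frac1c\Big)-K\Big]. \tag{11}$$

Thus, at zero deficit, intermittency and adaptivity cost nothing in either accuracy term. We do not determine the best coefficient of $\log_2M$. As $\Delta\to0$, we have $A\Delta^2\to13.44$ and $\underline A\Delta^2\to4/3$, a ratio of about ten.

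For comparison, Theorem 1 of [1] assumes (1) and gives the bound $c[A'\log_2M+B'\ln(\log_2M/c)+O(1)]$. For every choice of its parameters, $B'>1/(2\Delta^2)\ge B$, and equations (17) and (23) of [1] give $A'>11.04(1-e^{-2})^{-2}\Delta^{-2}>14.7/\Delta^2$. Hence $A<A'$ for small $\Delta$.

The next statement shows that a deficit acts on these bounds as a reduction of the gap. Write $U=AL+B(\lambda+\frac12\ln\lambda)$, and define $\underline U$ in the same way with $\underline A$ in place of $A$.

***Corollary 1:*** Under the assumptions of Theorem 2, let $\Delta<\Delta_1<1$ and $b=(\Delta_1-\Delta)\underline U$. Then
$$c(\underline U-K)\le\inf_\Gamma\ \sup R(\Gamma)\le c(U+K),$$
where the supremum is over the anomalies that are $(\Delta_1,b)$-persistent against $\Gamma$.

*Proof of Theorem 1:* We bound the probabilities of false crossings, count the false alarms, and then bound the total gap emitted during the search.

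**Step 1: Crossing probabilities at a normal node.** For i.i.d. samples from $F_l$, the statistic $S_n$ is a supremum of martingales, and hence a submartingale. The Dvoretzky-Kiefer-Wolfowitz inequality with Massart's constant [16] states that
$$\mathbb P(S_n\ge y)\le2e^{-2y^2/n},\qquad n\ge1,\ y>0. \tag{12}$$
The first lemma combines peeling over time with the hinge-function argument used in [17].

*Lemma 1:* Let $(S_n)$ be any nonnegative submartingale satisfying (12). For every $\gamma>0$ and $h\ge2$,
$$\mathbb P\Big(\exists n\ge1:S_n\ge\gamma n+\frac h{8\gamma}\Big)\le p(h)\triangleq2e^{2-h}\big(1+2\sqrt{\pi(h+1)}\big).$$

*Proof:* Fix reals $N\ge1$ and $y>0$, and let $s=4y/N$. By (12) and convexity of $x^2$,
$$\mathbb P(S_{\lfloor N\rfloor}\ge x)\le2e^{-2y^2/N-s(x-y)}.$$
This also holds for $x\le0$, where the right side exceeds $1$. Doob's inequality for $(S_n-y+1/s)_+$ gives
$$\mathbb P\big(\max_{1\le n\le N}S_n\ge y\big)\le s\int_{y-1/s}^\infty\mathbb P(S_{\lfloor N\rfloor}\ge x)\,dx\le2e^{1-2y^2/N}.$$
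For $N<1$ the event is empty.

Let $\eta=h-1$. For $j-1<8\gamma^2n\le j$, the boundary is at least $(j+\eta)/(8\gamma)$. Summing over $j\ge1$ bounds the crossing probability by
$$2e\sum_je^{-(j+\eta)^2/(4j)}=2e^{2-h}\sum_je^{-(j-\eta)^2/(4j)}.$$
The function $e^{-(x-\eta)^2/(4x)}$ is unimodal with maximum $1$, so the last sum is at most $1$ plus its integral over $x>0$. Substitute $z=\sqrt x-\eta/\sqrt x$. Then
$$\frac{dx}{dz}=z+\frac{z^2+2\eta}{\sqrt{z^2+4\eta}}\le z+\sqrt{z^2+\eta}.$$
The integral is therefore at most $\int_{\mathbb R}e^{-z^2/4}\sqrt{z^2+\eta}\,dz\le2\sqrt{\pi(2+\eta)}$, by Jensen's inequality. ∎

We have $p(11)<0.00328$, and $p(h+3)\le0.056\,p(h)$ for $h\ge11$. Therefore
$$2\sum_{r\ge1}p(h_r)\le\varepsilon\triangleq0.007. \tag{13}$$

*Lemma 2:* For i.i.d. samples from $F_l$ and $a\ge1/\theta$,
$$\mathbb P(\exists n:S_n\ge\gamma n+a)\le K\sqrt a\,e^{-\theta a}.$$

*Proof:* By the quantile coupling it suffices to treat uniform samples on $[0,1]$. Let $n_1=\theta a/(2\gamma^2)$. By (12), crossings with $n>n_1$ have total probability at most $\sum_{n>n_1}2e^{-2\gamma^2n}\le Ke^{-\theta a}$. Crossings with $n<a$ are impossible, since $S_n\le n$.

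Let $N_n(u)$ count the first $n$ samples that lie in $[0,u]$. By symmetry, at the cost of a factor $2$, it remains to consider the event that $N_n(u)-nu\ge\gamma n+a$ for some $u$ and some $n\in[a,n_1]$. Round $u$ up to a grid point $u_j=j/\lceil a\rceil$. This lowers $N_n(u)-nu$ by at most $n_1/a\le K$. Also, $\theta\gamma-\psi_\theta(u_j)\ge(u_j-u_*)^2/K$ by strong concavity. Hence the mean-one martingale
$$\exp\{\theta(N_n(u_j)-nu_j)-n\psi_\theta(u_j)\}$$
reaches $\exp\{\theta a-K+a(u_j-u_*)^2/K\}$. Apply the maximal inequality for each $j$, and use $\sum_je^{-a(u_j-u_*)^2/K}\le K\sqrt a$. ∎

**Step 2: The number of false alarms.** Call an alarm or a verification *false* if its node is normal. Given the past at the start of a round, the samples of a normal node form an initial segment of an i.i.d. sequence. Lemma 1 and (13) give two facts.

(a) A round ends in a false alarm with conditional probability at most $\varepsilon$.

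(b) A normal node placed in a slot ever raises an alarm from that slot with conditional probability at most $\varepsilon/2$, because it holds each rank for at most one round.

Let $x_l$ be the expected number of distinct normal nodes of level $l$ that enter the stack, with $x_L=0$. At most one of them has an anomalous parent. The others enter in pairs after false alarms. By (b),
$$x_l\le1+\varepsilon x_{l+1},\qquad\text{so}\qquad x_l\le1/(1-\varepsilon). \tag{14}$$
By (b) again, a normal leaf that has entered is verified at least $i$ times with probability at most $(\varepsilon/2)^i$. The expected number of false verifications in the whole search is therefore less than $1$.

By Lemma 2, each false verification ends in a declaration with probability at most $K\sqrt w\,e^{-\theta w}\le Kc$. By (12), its expected length is at most $\sum_{n\ge0}\mathbb P(S_n>\gamma n-H)\le K$. Thus, for every anomaly,
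$$\mathbb P(\text{wrong declaration})\le Kc,\qquad\mathbb E[\text{time in false verifications}]\le K. \tag{15}$$

**Step 3: The gap emitted before detection.** Fix an integer $N$ and cut the run at $T=\min(\tau,N)$. Define the *excess* of a set of times as the sum of $d_t-\gamma$ over it.

Consider a round in which the anomalous node $v$ of the stack has level $l$ and rank $r$. For times $t$ in this round, put
$$Y_t=\mathbb 1\{v\text{ is probed at }t\}\big(\mathbb 1_{E_l}(X_t)-F_l(E_l)-\gamma\big).$$
The slot is drawn after $G_{l,t}$ is chosen, so $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge q_r(d_t-\gamma)$.

By (7), the sum of $Y_t$ over the round is at most the final value of $S_n-\gamma n$ at $v$. One sample increases $S_n$ by at most $1$, so by (8) this value is at most $h_r/(8\gamma)+1$, however the round ends. Optional stopping at bounded times gives
$$\mathbb E[\text{excess of the round}\mid\text{past at its start}]\le\frac1{q_r}\Big(\frac{h_r}{8\gamma}+1\Big). \tag{16}$$

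A *stage* begins whenever an anomalous node is placed in a slot, and consists of the rounds until that node raises an alarm. In the $r$th round of a stage, the node has rank $r$. This round occurs only after $r-1$ false alarms, so by (a) with conditional probability at most $\varepsilon^{r-1}$. The conditional expected excess of a stage is thus at most
$$\sum_{r\ge1}\frac{\varepsilon^{r-1}}{q_r}\Big(\frac{h_r}{8\gamma}+1\Big)=\frac1{0.45}\Big[\frac1{8\gamma}\Big(\frac{11}{0.93}+\frac{0.21}{0.93^2}\Big)+\frac1{0.93}\Big]\le H. \tag{17}$$
Let $Z\le N$ be the number of verifications of the target that have failed by time $T$. At most $L+Z$ stages begin, so all rounds together have expected excess at most $H(L+\mathbb E Z)$.

For a verification of the target, repeat the argument for (16) with $1$ in place of $q_r$. Its expected excess is at most the expected final value of $S_n-\gamma n$. That value is at most $-H$ if the verification fails. Otherwise it is at most $w+1$, and this case occurs at most once. These verifications contribute at most $w+1-H\,\mathbb EZ$, which cancels the cost of the extra stages.

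False verifications contribute at most $K$, by (15). Hence, for every anomaly and every choice of half-lines,
$$\mathbb E\sum_{t=1}^T(d_t-\gamma)\le HL+w+K=(\Delta-\gamma)U+K. \tag{18}$$

**Step 4: The Bayes risk.** By (3), $\mathbb E\sum_{t\le T}d_t\ge\Delta\,\mathbb ET-b$. With (18), this gives $\mathbb ET\le U+b/(\Delta-\gamma)+K$. Letting $N\to\infty$ and adding the error bound in (15) proves (10). □

*Proof of Theorem 2:* We use two standard facts. First, the KL divergence between the laws of a stopped transcript under two i.i.d. models is the expected sum of the divergences of its samples. Second, for any function $\phi\ge1$ of the transcript, the Donsker-Varadhan inequality gives
$$\mathbb E_P\ln\phi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\phi. \tag{19}$$

**Step 1: A family of hard models.** By continuity we may take every $F_l$ uniform on $[0,1]$. Let $g_u$ be the density equal to $(u+\Delta)/u$ on $[0,u]$ and to $(1-u-\Delta)/(1-u)$ on $(u,1]$. It has KS distance $\Delta$ and divergence $\mathrm{kl}(u+\Delta,u)$ from the uniform law.

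Fix a compact neighborhood $I\subset(0,1-\Delta)$ of $u_*$ and a constant $\kappa$ such that $|\ln g_u|\le\kappa$ for $u\in I$. Set $k=1+\lceil\kappa/D\rceil$ and $M_0=2^k$.

Let $\lambda_0$ be a sufficiently large constant depending on $\Delta$. Put $J=\lceil\sqrt\lambda\rceil$ if $\lambda\ge\lambda_0$, and $J=1$ otherwise. For $0\le j<J$, let $u_j=u_*+j/\lambda\in I$. Since $u_*$ is an interior minimizer in (5),
$$\mathrm{kl}(u_j+\Delta,u_j)\le D+K/\lambda.$$
Under $P_{m,j}$, the target $m$ has density $g_{u_j}$ and its ancestors have density $g_{u_*}$. In the rest of this proof, $\mathbb P$, $\mathbb E$, and $P_e$ are averaged over uniform $m$ and $j$. It suffices to bound the averaged risk, and we may assume $\mathbb E\tau<\infty$.

Let $V_m$ be the set of nodes strictly below the level-$k$ ancestor of $m$. Write $\tau=N_0+N_1+N_2$, counting the samples from $m$, from $V_m\setminus\{m\}$, and from all other nodes, respectively.

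**Step 2: The samples outside $V_m$.** Let $\sigma$ be the first time a node of $V_m$ is probed, counting the declaration as a probe at time $\tau+1$. Then $\mathbb P(\sigma=\infty)\le P_e$, and $\sigma\le N_2+1$ whenever $\sigma$ is finite.

Let $Q$ be the model in which every node has density $(1+g_{u_*})/2$. Stop the transcript just before the first observation from $V_m$. Its divergence from $Q$ is on average at most $C_\Delta\mathbb EN_2$. Take
$$\phi=1+\frac{2^{L-k}}{\sigma(\sigma+1)}.$$
Each probe meets at most one of the $2^{L-k}$ distinct sets $V_m$, so the average of $\mathbb E_Q\phi$ over $m$ is at most $2$. Averaging (19) and using the concavity of the logarithm,
$$(1-P_e)(L-k)\ln2-2\,\mathbb E\ln(N_2+2)\le C_\Delta\mathbb EN_2+\ln2.$$
Since $2\ln(x+2)\le0.03\,C_\Delta x+K$ and $(\ln2)/1.03>2/3$,
$$\mathbb EN_2\ge\underline A(1-P_e)L-K. \tag{20}$$

**Step 3: The samples inside $V_m$.** We claim that
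$$\mathbb E[N_0+N_1]\ge B\big(\lambda+\tfrac12\ln\lambda\big)-\frac{P_e}{2c}-K. \tag{21}$$
For $\lambda<\lambda_0$ this holds by enlarging $K$, so assume $\lambda\ge\lambda_0$.

For $0\le i<k$, let $m^i$ be the leaf obtained by flipping bit $i$ of the binary label of $m$. The paths to $m$ and $m^i$ differ exactly at levels $0,\dots,i$. Let $Q_m$ be the uniform mixture of $P_{m^i,j'}$ over $i$ and $j'$. Each map $m\mapsto m^i$ is a bijection, so the average of $Q_m(\delta=m)$ is at most $P_e$.

A proper ancestor of $m$ changes its law for at most $k-1$ values of $i$, each time with divergence $D$. A normal node changes its law for at most one $i$, with divergence at most $\kappa\le(k-1)D$. Nodes outside $V_m$ never change their law. By convexity, the average of $\mathrm{KL}(P_{m,j}\|Q_m)$ is at most
$$(D+K/\lambda)\,\mathbb EN_0+D(1-1/k)\,\mathbb EN_1. \tag{22}$$

Let $n_0=\lfloor\lambda/(4\kappa)\rfloor$. Extend the samples from leaf $m$ to an infinite i.i.d. sequence, and let $\hat\jmath$ be the maximum likelihood estimate of $j$ from its first $n_0$ terms. On an interval of length $|j-j'|/\lambda$, one of $g_{u_j},g_{u_{j'}}$ is at least $1+\Delta$ and the other is at most $1-\Delta$. Hence
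$$P_{m,j}(\hat\jmath=j')\le\Big(\int\sqrt{g_{u_j}g_{u_{j'}}}\Big)^{n_0}\le e^{-|j-j'|/K},$$
and so $\mathbb E\ln(1+|\hat\jmath-j|)\le K$.

Define $W_j=J(1+|\hat\jmath-j|)^{-2}$ if $N_0\ge n_0$, and $W_j=1$ otherwise. This is a function of the transcript, and its average over $j$ is at most $3$. Take $\phi=1+c^{-1}\mathbb 1\{\delta=m\}W_j$. The average of $\mathbb E_{Q_m}\phi$ is at most $1+3P_e/c$, while
$$\mathbb E\ln\phi\ge(1-P_e)\lambda+\mathbb P(\delta=m,\ N_0\ge n_0)\ln J-K. \tag{23}$$
On $\{N_0<n_0,\ N_1<n_0\}$, the likelihood ratio of $P_{m,j}$ to $Q_m$ is at most $e^{2\kappa n_0}\le c^{-1/2}$. Together with Markov's inequality for $N_1$, this gives
$$\mathbb P(\delta=m,\ N_0\ge n_0)\ge1-2c^{-1/2}P_e-\mathbb EN_1/n_0. \tag{24}$$

Choose $\lambda_0$ so that $(\ln J)/n_0\le D/k$ and $\lambda+2c^{-1/2}\ln J\le D/(4c)$ for all $\lambda\ge\lambda_0$. Combining (19) with (22)–(24),
$$(D+K/\lambda)\,\mathbb E[N_0+N_1]\ge\lambda+\ln J-K-\frac{DP_e}{4c}-\ln\Big(1+\frac{3P_e}c\Big).$$
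Now use $\ln(1+3x)\le Dx/4+K$ and $\ln J\ge\frac12\ln\lambda$. Dividing by $D+K/\lambda$ proves (21).

**Step 4: The Bayes risk.** By (20) and (21),
$$P_e+c\,\mathbb E\tau\ge c(\underline U-K)+P_e\big(\tfrac12-c\underline AL\big)\ge c(\underline U-K).$$
At least one value of $j$ therefore satisfies (11). □

*Proof of Corollary 1:* Pinsker's inequality gives $\underline A\le4/(3\Delta^2)$, while $\gamma(\Delta-\gamma)\le\Delta^2/4$ gives $A\ge13/\Delta^2$. So $\underline U\le U$. For a $(\Delta_1,b)$-persistent anomaly, (18) yields
$$(\Delta_1-\gamma)\,\mathbb E\tau\le(\Delta-\gamma)U+b+K\le(\Delta_1-\gamma)U+K.$$
With (15), this proves the upper bound.

For the lower bound, fix $\Gamma$ and take the anomaly of Theorem 2, which has $d_t=\Delta$. If $\mathbb E\tau\le\underline U$, it is $(\Delta_1,b)$-persistent and (11) applies. Otherwise choose an integer $t_0$ with $\underline U-1<\mathbb E\min(\tau,t_0)\le\underline U$, and raise the gap to $\Delta_1$ after time $t_0$. The law of $\min(\tau,t_0)$ is unchanged. The new anomaly is thus $(\Delta_1,b)$-persistent and has risk at least $c(\underline U-1)$. □

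## V. Relaxing the Assumptions

We first remove all knowledge of the distributions. Let the normal law at level $l$ and time $t$ be $F_{l,t}$, an arbitrary unknown deterministic sequence, and use $F_{l,t}$ in place of $F_l$ in (2).

***Theorem 3:*** For $M\ge4$, there is a strategy depending only on $M$ and $c$ such that, for all $(F_{l,t})$, all priors, all $\Delta$ and $b$, and every anomaly that is $(\Delta,b)$-persistent against it,
$$R\le c\Big[\frac{C}{\Delta^2}\Big(\log_2M+\ln\frac1c+\ln\ln\frac{16}\Delta\Big)+\frac{2b}\Delta\Big],$$
where $C$ is an absolute constant.

The iterated logarithm is the familiar cost of an unknown gap in sequential testing [18].

*Proof:* **Step 1: Comparing two nodes.** To *compare* two nodes of the same level, choose the source of the $i$th sample by a fair sign $\xi_i$, and use
$$S_n=\frac12\sup_x\Big|\sum_{i\le n}\xi_i\mathbb 1\{X_i\le x\}\Big|.$$
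Suppose both nodes are normal. Condition on the past at the start of the round, and imagine the round continued forever. The sampling times depend only on the slot draws, and the two nodes have the same law at each time. So the signs are independent of the sample values.

Given the values, $S_n$ is a submartingale. Moreover, $2S_n$ is at most the largest absolute partial sum of the first $n$ signs, sorted by sample value. The maximal form of Hoeffding's inequality gives (12), so Lemma 1 applies.

Suppose instead that one of the nodes is anomalous, at level $l$. Let $E'$ be whichever of $E_l$ and its complement is a lower half-line. For a suitable fixed sign $s$, we have $S_n\ge\sum_i\frac s2\xi_i\mathbb 1_{E'}(X_i)$, and a term sampled at time $t$ has conditional mean at least $d_t/4$.

**Step 2: The strategy.** Epoch $k=1,2,\dots$ lasts $2^k$ steps and starts with a fresh stack. Put
$$\Lambda_k=L+\lambda+\ln k,\qquad\gamma_k=\sqrt{\Lambda_k/2^k},\qquad\mu_k=2\lambda+4\ln k.$$
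Run the search phase with $\gamma_k$ in place of $\gamma$ and with three changes.

- An internal node is tested by comparing its two children. A leaf is tested by comparing it with a fixed leaf that has a different parent.
- Nodes at levels $0$ and $1$ use $h_r+\mu_k$ in place of $h_r$.
- The first leaf to raise an alarm is declared at once.

A wrong declaration requires an alarm at a normal node of level $1$ or at the sibling of the target. Each of these tests compares two normal nodes. Since $p(h+\mu)\le p(h)e^{-\mu/2}$, the argument for (b) and (14) bounds the error in epoch $k$ by $(x_1+1)(\varepsilon/2)e^{-\mu_k/2}\le0.01\,c/k^2$. The total probability of a wrong declaration is at most $c$.

**Step 3: The sample complexity.** Cut the run at $T=\min(\tau,N)$. An epoch contains at most $L$ stages. A stage continues to another round only after a false alarm at an internal node, which has conditional probability at most $\varepsilon$. Thus (16) and (17) apply to $d_t/4-\gamma_k$, and the raised thresholds add at most $\mu_k/\gamma_k$ in total. If $\gamma_k\le1$, then, given the past at the start of epoch $k$,
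$$\mathbb E\sum_{t\in\text{epoch }k}d_t\le4\Big(\gamma_k2^k+\frac{5.76L+\mu_k}{\gamma_k}\Big)\le44\,\gamma_k2^k.$$
If $\gamma_k>1$, the final bound holds because $d_t\le1$.

The sequence $\gamma_k$ decreases to $0$. Let $k_0$ be the first index with $\gamma_k\le\Delta/176$. The full lengths of the epochs begun by time $T$ sum to at most $2T$, so epochs $k\ge k_0$ contribute at most $\Delta\,\mathbb ET/2$. Earlier epochs contribute at most $44\gamma_{k_0}2^{k_0}/(\sqrt2-1)\le\Delta2^{k_0}$. Using (3) and letting $N\to\infty$,
$$\mathbb E\tau\le2^{k_0+1}+2b/\Delta.$$
By minimality, $2^{k_0-1}\le176^2\Delta^{-2}(L+\lambda+\ln k_0)$. This first gives $k_0=O(\ln((L+\lambda)/\Delta))$. Substituting back gives $2^{k_0}=O(\Delta^{-2}(L+\lambda+\ln\ln(16/\Delta)))$. □

Condition (3) takes the minimum over the levels before summing over time. Imposing it on each level separately does not suffice for logarithmic search.

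***Proposition 1:*** Let $L\ge3$, let the prior be uniform, and let every $F_l$ be uniform on $[0,1]$. There are deterministic laws $G_{l,t}$ and a half-line $E$ with
$$\sum_{t\le n}[G_{l,t}(E)-F_l(E)]\ge\frac{n-1}2\quad\text{for all } l,n,$$
under which every strategy has $R\ge\frac34\min\{1,c2^k\}$, where $k=\lfloor\sqrt{L+1}\rfloor-1$.

*Proof:* Starting from level $L-1$ and going down, form $k$ blocks of $k+2$ levels each. Let *period* $j$ consist of the times $2^{j-1}\le t<2^j$. Set $G_{l,t}=F_l$ if $l$ is in block $j$ and $t$ is in period $j$ for some $j\le k$. Otherwise let $G_{l,t}$ be uniform on $[2,3]$. The stated condition holds with $E=[2,\infty)$.

Let $m_j$ denote the $k+2$ bits of $m$ belonging to block $j$. Call a probe in period $j$ *lucky* if it hits an anomalous node below block $j$. Consider a modified run in which, during each period $j$, all nodes in or below block $j$ have the normal law. It can be coupled to agree with the true run until the first lucky probe.

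Up to the end of period $j$, the modified run is independent of $m_j$. Each of its first $2^k-1$ probes is therefore lucky with probability at most $2^{-(k+2)}$. Likewise, it makes a correct declaration before time $2^k$ with probability at most $2^{-(k+2)}$. A union bound gives $\mathbb P(\delta=m,\ \tau<2^k)\le1/4$ in the true run, and the claim follows. □

## VI. Conclusion

Logarithmic search on a tree requires neither a stationary anomaly nor one that ignores the searcher. It suffices that the deviation on fixed half-lines, minimized over the levels, is at least $\Delta$ on time average. With known normal laws and $\Delta$, and under the conditions of Theorem 2, SASKS attains both minimax accuracy terms and the optimal order in $M$. The order in $M$ and $c$ is preserved when the gap is unknown and the normal laws are unknown and drift deterministically. The exact coefficient of $\log_2M$ remains open.
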